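# Sharp process-level rates for Langevin midpoint methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang (2025) used an anticipating Girsanov theorem to bound the KL divergence between the trajectory of a midpoint discretization and that of the Langevin diffusion. We determine how far these bounds can be improved when only the Hessian of the potential is bounded. Fix a time horizon, start at stationarity, and ask for divergence at most $\varepsilon^2$, with the dimension $d$ large and $\varepsilon$ small. We consider explicit one-step Runge–Kutta schemes with a small uniform step, boundedly many stages, and bounded scalar coefficients.

With deterministic coefficients, every such scheme needs $\Omega(d/\varepsilon^2)$ steps in the worst case for the overdamped diffusion, and $\Omega(d^{1/2}/\varepsilon)$ for the underdamped one. Zhang's bounds are therefore optimal in this class. With random coefficients, even chosen adaptively from the past, the lower bounds are $\Omega((d/\varepsilon)^{2/3})$ and $\Omega((d/\varepsilon)^{2/5})$. We prove that randomized midpoint schemes attain both, with no logarithmic loss. Finally, over one short overdamped step in high dimension, the randomized midpoint has the optimal worst-case error among all algorithms that query one point besides the initial one.

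## 1 Introduction

Let $\pi\propto e^{-V}$ be a probability measure on $\mathbb R^d$. It is stationary for the overdamped Langevin diffusion
$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t .\tag{LD}$$
The product $\pi\otimes N(0,I_d)$ is stationary for the underdamped diffusion with friction $\gamma>0$,
$$dX_t=P_t\,dt,\qquad dP_t=-\{\gamma P_t+\nabla V(X_t)\}\,dt+\sqrt{2\gamma}\,dB_t .\tag{ULD}$$
A midpoint method predicts the position at an intermediate time $\tau\in[0,h]$ and uses the gradient there to take a step of length $h$. Drawing $\tau$ at random removes the leading bias of the step [SL19, HBE20].

Most analyses of these methods concern the last iterate. Zhang [Zha25] instead compared whole trajectories, which also controls autocorrelations and other functionals of the path. His KL bounds are $O(dh^2)$ per step for (LD) and $O(dh^3)$ per step for (ULD). They do not depend on how the midpoints are chosen, because the proof conditions on them. A remark in [Zha25, §4.1] points out that the analysis consequently sees no benefit from randomization.

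This leaves two questions. Does randomization improve the law of the process? And could more midpoints, better weights or a better interpolation improve it further? We show that randomization squares the error per step, and that nothing else on this list changes its order. Up to constants, the number of steps needed for process-level KL divergence $\varepsilon^2$ over a fixed horizon is as follows.

| | deterministic coefficients | random coefficients |
|---|---|---|
| (LD) | $d/\varepsilon^2$ | $(d/\varepsilon)^{2/3}$ |
| (ULD) | $d^{1/2}/\varepsilon$ | $(d/\varepsilon)^{2/5}$ |

*Table 1. Optimal rates over the schemes of Definition 1. Corollary 10 is the precise statement.*

### 1.1 Related work

**Trajectory-level bounds.** The upper bounds in the left column of Table 1 are from [Zha25]. The closest predecessor of the right column is the work of Kandasamy and Nagaraj [KN24]. They bound the trajectory KL divergence between their Poisson midpoint method and a finely discretized Euler chain. From this they deduce total variation sampling rates with dimension exponents $3/4$ and $5/12$. The principle that a centered perturbation of a Gaussian has only a second-order effect is central there, and also in [DNR23, SN26]. We use the same principle for perturbations that depend on the Gaussian itself.

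**The last iterate.** Sampling from $\pi$ is easier than reproducing the process. Shifted composition gives KL guarantees for randomized midpoints with dimension exponents $1/2$ and $1/3$ [AC24, ACZ25]. Chen, Chewi, Lu and Zhang [CCLZ26] obtain $1/3$ and $1/4$ in Wasserstein distance for deterministic schemes. With unrestricted computation and condition number 2, $d^{o(1)}$ queries suffice for constant accuracy [Ope26].

**Lower bounds.** Cao, Lu and Wang [CLW21] bound the strong error against a prescribed Brownian path. This does not constrain approximation in law. The lower bounds of [CCLZ26] concern the marginals of specific schemes. That paper uses oscillatory targets, as [CLA+21] did earlier, and it observes that a shared random midpoint makes the coordinates of a Gaussian target fluctuate together. Both ideas enter our argument.

**Rejection sampling.** Chen, Chewi, Rakhlin and Zhang [CCRZ26, Proposition 3.1] simulate a step of (ULD) of length $\widetilde\Theta(d^{-1/3})$ from typical states, to inverse polynomial accuracy, with $O(1)$ expected queries. By a step-by-step coupling, their chain follows the stationary diffusion in total variation on a grid of $\widetilde O(d^{1/3})$ points. Since $2/5>1/3$, our lower bound separates this method from every scheme in our class.

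### 1.2 Approach

For the lower bounds we use a product potential that oscillates on the distance one coordinate travels in a step. The diffusion averages the force against a continuous measure in time. A scheme with given coefficients uses a measure with finitely many atoms, so it has a bias in a constant fraction of the coordinates. Randomizing the coefficients can make this bias zero on average. However, all coordinates share the coefficients. The product of the errors in two similar coordinates therefore has the *squared* bias as its mean, and this cannot cancel.

For the upper bounds we expand the transition densities of the diffusion and of the scheme around the same Gaussian. The first-order terms agree after averaging over the midpoints. We bound the remainder by one adapted integration by parts followed by one anticipating change of variables. The resulting singularity at the end of the step is integrable, so no logarithm is lost.

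### 1.3 Contributions

- We prove a barrier for all schemes in Definition 1 (Theorem 3). It holds in Hellinger distance, from a stationary start, for targets of condition number at most 3, and for every interpolation of the iterates.
- Assuming only a bounded Hessian, we show that random midpoints square the one-step bound of [Zha25] whenever that bound is small (Theorem 7). This holds in Rényi divergence of any fixed order.
- We show that the original underdamped scheme of [SL19] needs $\Omega(d^2/\varepsilon^2)$ steps at the process level, even for a Gaussian target (Example 6). A variant with the same two gradients per step attains the optimal rate.
- For one short step of (LD) in high dimension, we prove a lower bound against arbitrary algorithms with a fixed number of queries (Theorem 11). For one midpoint it matches Theorem 7.

### 1.4 Organization

Section 2 defines the schemes. Section 3 proves the barrier, and Section 4 proves the one-step upper bound. Section 5 combines the two and treats arbitrary algorithms. Appendix A contains a change-of-variables lemma.

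## 2 Preliminaries

**Notation.** The state is $z=x$ for (LD) and $z=(x,p)$ for (ULD). In both cases $\boldsymbol\pi$ is the stationary law. The exact kernel over time $h$ is $\mathsf K$, and that of a scheme is $\mathsf K^{\rm alg}$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. Set
$$\eta=h\ \text{ for (LD)},\qquad \eta=h^{3/2}\ \text{ for (ULD)},\qquad \bar\Delta=d\eta^2 .$$
Thus $\bar\Delta$ is the order of the per-step bound in [Zha25].

**Divergences.** We write $\mathsf R_q$ for the Rényi divergence and $\mathsf H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. Recall that $\mathsf H^2\le\mathsf{KL}\le\mathsf R_q$ and $\mathsf H^2\le2\,\mathsf{TV}$. By Cauchy–Schwarz, every statistic $U$ satisfies
$$\mathsf H^2(\mu,\nu)\ge\frac{(\mathbb E_\mu U-\mathbb E_\nu U)^2}{2\mathbb E_\mu U^2+2\mathbb E_\nu U^2}.\tag{2.1}$$

**Process-level error.** Let $\mathbf P$ be the law of the iterates $(Z_0,\dots,Z_N)$. Let $\mathbf Q$ be the law of the diffusion at times $0,h,\dots,Nh$. Both start from $\boldsymbol\pi$.

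By data processing, every continuous-time interpolation of the iterates has divergence at least $\mathsf{KL}(\mathbf P\,\|\,\mathbf Q)$ from the path law of the diffusion. Joining the iterates by bridges of the diffusion gives equality. Hence $\mathsf{KL}(\mathbf P\,\|\,\mathbf Q)$ is exactly the best path-space bound that any choice of interpolation can give.

**Midpoint schemes.** Let $Z^0_t$ solve (LD) or (ULD) from $z$, with the gradient frozen at $\nabla V(x)$. Put
$$g_t=\nabla V(X^0_t)-\nabla V(x),\qquad e_1(t)=e^{-\gamma(h-t)},\qquad e_2(t)=\frac{1-e_1(t)}{\gamma}.$$
The two schemes analyzed in [Zha25] are
$$Z^{\rm alg}=Z^0_h-h\,g_\tau,\tag{M-LMC}$$
$$Z^{\rm alg}=Z^0_h-\Big(g_{\tau^-}\!\int_0^he_2,\ \ g_{\tau^+}\!\int_0^he_1\Big).\tag{DM-ULMC}$$
We also consider the single-midpoint scheme
$$Z^{\rm alg}=Z^0_h-h\,\big(e_2(\tau)g_\tau,\ e_1(\tau)g_\tau\big).\tag{SM-ULMC}$$
In the *randomized* versions, $\tau$ is uniform on $[0,h]$. As in [ACZ25], $\tau^-$ and $\tau^+$ have densities proportional to $e_2$ and $e_1$, and we allow any coupling of the two. The midpoints are drawn afresh at each step, independently of $B$.

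The lower bounds apply to the following larger class.

**Definition 1.** A step of an *$(s,M)$-scheme* for (LD) has the form
$$Y_j=x+\sqrt h\,\xi_j-h\sum_{l<j}a_{jl}\nabla V(Y_l),\qquad x'=x+\sqrt{2h}\,\xi_0-h\sum_{j=1}^sb_j\nabla V(Y_j).$$
For (ULD) it has the form
$$Y_j=x+c_jhp+h^{3/2}\xi_j-h^2\sum_{l<j}a_{jl}\nabla V(Y_l),$$
$$p'=(1-\gamma h+c_0h^2)\,p+\sqrt h\,\xi_0-h\sum_{j=1}^sb_j\nabla V(Y_j),$$
with an arbitrary rule for $x'$. Here $(\xi_0,\dots,\xi_s)$ is a fresh centered Gaussian with covariance $\Sigma\otimes I_d$, and $\Sigma_{00}=1$ for (LD). The *tableau* $(a,b,c,\Sigma)$ consists of scalars bounded by $M$ in absolute value, and satisfies $|\sum_jb_j-1|\le Mh$.

The tableau is chosen at the start of each step, before the Gaussians of that step are drawn. It may be random, and may depend on $h$, $d$, $V$ and the entire past.

For suitable $s$ and $M=M(\gamma,s)$, this class contains the three schemes above with any law for the midpoints. It also contains the Euler and Heun methods, UBU, BAOAB, OBABO, and the scheme of [SL19].

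## 3 A barrier for Runge–Kutta schemes

### 3.1 Warm-up: a shared random bias

Shift every coordinate of $y\sim N(0,I_d)$ by $\eta$. The KL divergence from the unshifted law is $\bar\Delta/2$, and the statistic $\sum_iy_i$ detects the shift.

Now multiply the shift by one fair random sign, common to all coordinates. The mean vanishes. The $\chi^2$ divergence becomes $\cosh\bar\Delta-1$, which is about $\bar\Delta^2/2$ for small $\bar\Delta$. What remains is detected by $\sum_{i\ne j}y_iy_j$, a standard statistic in high-dimensional testing [CQ10]. We apply this statistic at every step of the chain.

### 3.2 A testing lemma

Suppose that $V(x)=\sum_iv(x_i)$, so that the coordinates of the diffusion are independent. In the rest of this section, $z$ denotes the state of a single coordinate.

A *test* is a real function $f(z,z')$ of one coordinate before and after a step. A *cell* is a set of one-coordinate states. Given a tableau, the *bias* $\mu_f(z)$ is the mean of $f$ under the scheme minus its mean under the diffusion, both started from $z$.

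**Lemma 2.** Let $\eta>0$ be arbitrary and put $\bar\Delta=d\eta^2$. Fix at most $C_0$ tests and at most $C_0$ cells, each cell having stationary mass at least $c_*>0$. Suppose that, from any state in a cell, each test has variance at most $C_0$ under the diffusion. Suppose also that the scheme has the following properties at every step $k$.

1. Given the past and the tableau, the test values are independent across coordinates. On every cell, their biases are at most $\Gamma_k\eta$ in absolute value and their variances are at most $\Gamma_k^2$. Here $\mathbb E[\Gamma_k^4\mid\text{past}]\le C_0$.
2. Given the past, with probability at least $1/2$ there are a test $f$, a cell $A$ and a sign such that $\pm\mu_f\ge c_*\eta$ throughout $A$.

Then, for $d\ge d_0$,
$$\mathsf H^2(\mathbf P,\mathbf Q)\gtrsim\min\{1,N\bar\Delta^2\}.$$
If the tableaux are deterministic, then $\mathsf H^2(\mathbf P,\mathbf Q)\gtrsim\min\{1,N\bar\Delta\}$. The threshold $d_0$ and the implied constants depend only on $c_*$ and $C_0$.

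**Proof.** *Occupied cells.* Let $I_{k,A}$ be the set of coordinates $i$ with $Z_k^i\in A$. Let $G_k$ be the event that $|I_{k,A}|\ge c_*d/2$ for every cell $A$, and put $n=\sum_{k<N}1_{G_k}$.

For large $d$, stationarity and Hoeffding's inequality give $\mathbf Q(G_k^c)\le1/20$. Hence $\mathbf Q(n\ge N/2)\ge9/10$. If $\mathbf P(n\ge N/2)\le1/2$, then $\mathsf H^2\gtrsim1$ and we are done. We may therefore assume that $\mathbb E_{\mathbf P}\,n\ge N/4$.

*The statistic.* Let $y^f_{k,i}$ be $f(Z^i_k,Z^i_{k+1})$ minus its mean under the diffusion started from $Z_k^i$. Define
$$U=\sum_{k<N}U_k,\qquad U_k=\frac{1_{G_k}}d\sum_{f,A}\ \sum_{\substack{i,j\in I_{k,A}\\ i\neq j}}y^f_{k,i}\,y^f_{k,j}.$$
This is a function of the iterates alone. For independent variables $y_i$ with means $\mu_i$ and variances $\sigma_i^2$,
$$\mathbb E\sum_{i\ne j}y_iy_j=\Big(\sum_i\mu_i\Big)^2-\sum_i\mu_i^2,$$
$$\operatorname{Var}\sum_{i\ne j}y_iy_j=2\sum_{i\ne j}\sigma_i^2\sigma_j^2+4\sum_i\sigma_i^2\Big(\sum_{j\ne i}\mu_j\Big)^2 .$$
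Under $\mathbf Q$, the $U_k$ are therefore martingale differences of bounded variance. So $\mathbb E_{\mathbf Q}U=0$ and $\mathbb E_{\mathbf Q}U^2\lesssim N$.

Under the scheme, let $m_k$ be the mean of $U_k$ given the past and the tableau. The corresponding conditional variance is $O(\Gamma_k^4(1+\bar\Delta))$, and $|m_k|\lesssim\Gamma_k^2\bar\Delta$. Writing $E_k$ for the event in property 2, we also have
$$m_k\ge1_{G_k}\big(\tfrac14c_*^4\,d\eta^2\,1_{E_k}-C\Gamma_k^2\eta^2\big).$$
For large $d$ this gives $\mathbb E_{\mathbf P}U\gtrsim\bar\Delta\,\mathbb E_{\mathbf P}\,n\gtrsim N\bar\Delta$. Splitting $U$ into $\sum_km_k$ and a martingale gives
$$\mathbb E_{\mathbf P}U^2\lesssim N(1+\bar\Delta)+N^2\bar\Delta^2\lesssim N+N^2\bar\Delta^2 .$$
The first claim now follows from (2.1).

*Deterministic tableaux.* In this case the test, cell and sign in property 2 are known in advance at each step. Use instead
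$$U_k=\pm\,1_{G_k}\,d^{-1/2}\sum_{i\in I_{k,A}}y^f_{k,i}.$$
The bounds under $\mathbf Q$ are unchanged. Under the scheme, $\mathbb E_{\mathbf P}U\gtrsim N\bar\Delta^{1/2}$ and $\mathbb E_{\mathbf P}U^2\lesssim N+N^2\bar\Delta$. Apply (2.1) again. ∎

### 3.3 The hard potential

Take $V(x)=\sum_iv(x_i)$ with
$$v'(x)=x+\frac\lambda2\sin\frac x\lambda,\qquad\lambda=\sqrt h\ \text{ for (LD)},\qquad\lambda=h\ \text{ for (ULD)}.\tag{3.1}$$
Then $\frac12I\preceq\nabla^2V\preceq\frac32I$.

**Theorem 3 (Barrier).** Fix $s$, $M$ and $\gamma$. There are $c,h_0,d_0>0$ such that the following holds for the potential (3.1) whenever $h\le h_0$, $d\ge d_0$ and $N\ge1$. Every $(s,M)$-scheme satisfies
$$\mathsf H^2(\mathbf P,\mathbf Q)\ge c\min\{1,N\bar\Delta^2\}.$$
Every $(s,M)$-scheme with deterministic tableaux satisfies
$$\mathsf H^2(\mathbf P,\mathbf Q)\ge c\min\{1,N\bar\Delta\}.$$

By Lemma 2, the theorem follows from the next lemma. The independence required in property 1 is immediate from Definition 1, because the tests for (ULD) will not involve $x'$.

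**Lemma 4.** For the potential (3.1) and $h\le h_0$, there are boundedly many tests and cells with the following properties.

- Each cell has stationary mass at least $c$.
- For every tableau, on all cells, the biases are $O(\eta)$ and the variances under both dynamics are $O(1)$.
- For every tableau, some test satisfies $\pm\mu_f\ge c\eta$ throughout some cell.

All constants depend only on $s$, $M$ and $\gamma$.

**Proof.** Let $\phi=x/\lambda \bmod 2\pi$ be the phase. Label a state by $(x,\phi)$ for (LD) and by $(x,p,\phi)$ for (ULD), and consider only states with $|x|,|p|\le1$. Divide this compact set of labels into small boxes, of a size that is independent of $h$ and is fixed below. A cell is the set of states whose label lies in a given box.

The stationary density is bounded below on $|x|,|p|\le1$, and the phase equidistributes as $\lambda\to0$. So each cell has mass bounded below when $h$ is small. All error terms below are in $L^2$, uniformly over these states and over tableaux.

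**Part (A): The underdamped case.** Take the single test $f=p'/\sqrt h$. Its variance is $O(1)$ under both dynamics. For $t\in[0,1]$ we have
$$X_{th}=x+thp+O(h^{3/2}),\qquad Y_j=x+c_jhp+O(h^{3/2}).$$
The function $v'$ is Lipschitz, and $v'(x+thp)=x+thp+\frac h2\sin(\phi+tp)$ for every real $t$. The exact mean of the new momentum is
$$e^{-\gamma h}p-h\int_0^1e^{-\gamma h(1-t)}\,\mathbb E\,v'(X_{th})\,dt .$$
Subtract this from the mean under the scheme, and use $\sum_jb_j=1+O(h)$. We obtain
$$\mu_f=h^{3/2}\{F+O(\sqrt h)\},\qquad F=A_1x+A_2p+\tfrac12\operatorname{Im}\big(e^{i\phi}Q(p)\big).$$
Here $A_1$ and $A_2$ are bounded and do not depend on the state, and
$$Q(p)=\int_0^1e^{itp}\,dt-\sum_jb_je^{ic_jp}.$$

The function $Q$ is the Fourier transform of Lebesgue measure on $[0,1]$ minus finitely many atoms. It is thus entire and not identically zero, so $\max_{|p|\le1}|Q(p)|>0$. This maximum is continuous in $(b,c)$, which ranges over a compact set. It is therefore bounded below uniformly over tableaux.

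Since $\max_\phi|F|\ge|Q(p)|/2$, there is a label at which $|F|\ge4c$. The functions $F$ are uniformly bounded and uniformly Lipschitz in the label. If the boxes are small enough, then $\pm F\ge2c$ on one of them. Taking $h$ small finishes this case.

**Part (B): The overdamped case.** Put
$$y=\frac{x'-x+hx}{\sqrt h},\qquad\omega_t=\sqrt{2/h}\,B_{th},\qquad\psi(\omega)=\omega+\tfrac12\sin(\phi+\omega).$$
Then $v'(x+\sqrt h\,\omega)=x+\sqrt h\,\psi(\omega)$. Also $X_{th}=x+\sqrt h\,\omega_t+O(h)$ and $Y_j=x+\sqrt h\,\xi_j+O(h)$. For the diffusion and the scheme respectively, it follows that
$$y=\omega_1-h\int_0^1\psi(\omega_t)\,dt+O(h^{3/2}),\qquad y=\sqrt2\,\xi_0-h\sum_jb_j\psi(\xi_j)+O(h^{3/2}).$$
The leading terms $\omega_1$ and $\sqrt2\,\xi_0$ have the same law. So for $r\in[1,2]$, the bias of $e^{iry}$ is $h\{F(r,\phi)+O(\sqrt h)\}$, where
$$F(r,\phi)=ir\Big\{\int_0^1\mathbb E\big[e^{ir\omega_1}\psi(\omega_t)\big]\,dt-\sum_jb_j\,\mathbb E\big[e^{ir\sqrt2\xi_0}\psi(\xi_j)\big]\Big\}.$$
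This is a trigonometric polynomial in $\phi$. Its coefficient of $e^{i\phi}$ is
$$\frac r4\,e^{-r^2}\Big\{\int_0^1e^{-t}e^{-2tr}\,dt-\sum_jb_j\,e^{-\Sigma_{jj}/2}\,e^{-\sqrt2\,\Sigma_{0j}r}\Big\}.$$
The expression in braces is the Laplace transform of a nonzero absolutely continuous measure minus finitely many atoms. The compactness argument of Part (A) shows that $\max_{r,\phi}|F|$ is bounded below uniformly over tableaux.

Again $F$ is uniformly bounded and uniformly Lipschitz. Take as tests $\cos ry$ and $\sin ry$, with $r$ in a sufficiently fine finite net of $[1,2]$, and take the boxes sufficiently small. Then for one net point and one box, the real or the imaginary part of $F$ has a fixed sign and is bounded away from zero. Taking $h$ small finishes the proof. ∎

### 3.4 Two further examples

**Example 5 (Poisson midpoint).** The method of [KN24] adds to the (exponential) Euler step a binomial number $J$ of corrections $g_t$, where $\mathbb EJ\le1$. Its number of stages is not bounded as its inner grid is refined.

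On the cells of Lemma 4, each correction moves $y$ or $p'/\sqrt h$ by $O(\eta)$ in $L^2$. So property 1 of Lemma 2 holds with $\Gamma_k=C(1+J)$. With probability at least $1/2$ we have $J\le1$, and Lemma 4 then gives property 2. The first bound of Theorem 3 therefore holds for this method, uniformly in the inner grid.

**Example 6 (A Gaussian target).** Let $V(x)=|x|^2/2$, and use the single cell where $x$, and also $p$ for (ULD), lies in $[\frac12,1]$. The scheme of [SL19] replaces each force integral $\int_0^he_i(t)\nabla V(X_t)\,dt$ by $he_i(\tau)\nabla V(X_\tau^0)$, with $\tau$ uniform. Expanding as in Lemma 4 gives the following biases, up to $o(\eta)$.

| scheme | test | bias | $\eta$ |
|---|---|---|---|
| randomized M-LMC | $\cos y$ | $e^{-1}h\,(2\tau/h-1)$ | $h$ |
| randomized DM-ULMC | $p'/\sqrt h$ | $h^{3/2}p\,(1/2-\tau^+/h)$ | $h^{3/2}$ |
| [SL19] | $x'/h^{3/2}$ | $h^{1/2}x\,(\tau/h-1/2)$ | $h^{1/2}$ |

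Each test has bounded variance and is independent across coordinates given the midpoints. For small $h$, the relevant midpoint is at distance at least $h/8$ from $h/2$ with probability at least $1/2$. So Lemma 2 applies in each row.

The first two rows show that extra smoothness does not help these particular schemes. The last row gives $\mathsf H^2\gtrsim\min\{1,Nd^2h^2\}$. Over a fixed horizon, with $h$ and $\varepsilon$ small and $d$ large, the scheme of [SL19] therefore needs $N\gtrsim d^2/\varepsilon^2$.

## 4 Random midpoints attain the barrier

In this section we assume only that $V\in C^2$ and $-\beta I\preceq\nabla^2V\preceq\beta I$. Fix the initial state $z$ and define
$$\begin{aligned}
\text{(LD)}:&\quad\theta=\beta h,&&\Delta(z)=\beta^2h^2\big(d+h|\nabla V(x)|^2\big),\\
\text{(ULD)}:&\quad\theta=\beta h^2,&&\Delta(z)=\frac{\beta^2h^3}{\gamma}\big(|p|^2+h^2|\nabla V(x)|^2+\gamma hd\big).
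\end{aligned}$$
The quantity $\Delta=\Delta(z)$ is the one-step bound of [Zha25]. Note that $\theta^2d\le\Delta$.

**Theorem 7 (One-step error).** Suppose that $\theta$ is below a small absolute constant, and that $\gamma h\le1$ in the case of (ULD). Consider any of (M-LMC), (DM-ULMC) and (SM-ULMC).

With fixed midpoints, $\mathsf{KL}(\delta_z\mathsf K^{\rm alg}\,\|\,\delta_z\mathsf K)\lesssim\Delta$. With randomized midpoints,
$$\mathsf{KL}(\delta_z\mathsf K^{\rm alg}\,\|\,\delta_z\mathsf K)\lesssim\min\{\Delta,\Delta^2\}.$$
Moreover, for each $q\ge2$ there are $c_q,C_q>0$ such that the randomized schemes satisfy
$$\mathsf R_q(\delta_z\mathsf K^{\rm alg}\,\|\,\delta_z\mathsf K)\le C_q\Delta^2\qquad\text{whenever }\Delta\le c_q.$$

The bound by $\Delta$ is essentially that of [Zha25], and we recover it along the way. In the proof, constants may depend on the exponent $r$ of an $L^r$ norm.

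**Part (A): Basic estimates.** Let $\mathsf a=\sqrt h$ for (LD) and $\mathsf a=\sqrt{h/\gamma}$ for (ULD). Put $R=\mathsf a\sup_{t\le h}|g_t|$. The explicit form of $X^0$ gives
$$R^2\lesssim\Delta+\theta^2\sup_{t\le h}|B_t|^2/h.$$
We have $\mathbb E\exp(u\sup_{t\le 1}|B_t|^2)\le\big(\frac{1+2u}{1-2u}\big)^d$ for $0\le u<1/2$; see [Zha25, Appendix B]. Hence
$$\mathbb Ee^{uR^2}\le e^{Cu\Delta}\quad\text{for }0\le u\le c/\theta^2,\qquad\|R\|_r\lesssim\sqrt\Delta.\tag{4.1}$$
Also, $\mathsf ag_t$ is $O(\theta)$-Lipschitz in $B$ for the Cameron–Martin norm.

A *control* is a function $\varphi\in L^2([0,h];\mathbb R)$. For $y\in\mathbb R^d$, adding $\varphi(t)y\,dt$ to $dB_t$ moves $Z^0_h$ by $\mathsf v\otimes y$, where
$$\mathsf v=\sqrt2\int\varphi\ \text{ for (LD)},\qquad\mathsf v=\sqrt{2\gamma}\Big(\int e_2\varphi,\int e_1\varphi\Big)\ \text{ for (ULD)}.$$
We say that $\varphi$ *produces* $\mathsf v$. For $0<\ell\le1$, controls supported in $[(1-\ell)h,h]$ produce
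$$\begin{aligned}
&\mathsf v=O(h)\ \text{ or }\ \mathsf v=(O(\ell h^2),O(h))&&\text{with norm }O(\mathsf a\,\ell^{-1/2}),\\
&\mathsf v=(O(h^2),0)&&\text{with norm }O(\mathsf a\,\ell^{-3/2}).
\end{aligned}\tag{4.2}$$
For (LD), take $\varphi$ constant on this interval. For (ULD), let $w$ be the cubic for which $(w,\dot w)$ goes from $0$ to $\mathsf v$ across the interval, and take $\varphi=(\ddot w+\gamma\dot w)/\sqrt{2\gamma}$.

All endpoint densities below are taken with respect to the Gaussian law of $Z_h^0$.

**Part (B): Expanding the diffusion.** Let $\bar D=-\int_0^hg_t\,dt$ for (LD), and $\bar D=-\int_0^h(e_2(t)g_t,\,e_1(t)g_t)\,dt$ for (ULD).

**Lemma 8.** The density $\rho$ of $\delta_z\mathsf K$ satisfies $\mathbb E\rho^{-r}\le e^{C_r\Delta}$ for $r\ge1$ and $\theta\le c_r$. If $\Delta\le c_r$, then
$$\|\rho-1-\Phi\|_r\lesssim\Delta.$$
Here $\Phi$ is the function of $Z_h^0$ determined by $\mathbb E[f(Z_h^0)\Phi]=\mathbb E\langle\nabla f(Z_h^0),\bar D\rangle$ for all $f\in C_b^1$.

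**Proof.** Let $u_t=-g_t/\sqrt2$ for (LD) and $u_t=-g_t/\sqrt{2\gamma}$ for (ULD), so that $\int_0^h|u_t|^2dt\le R^2$. Let $\mathcal M$ be the stochastic exponential of $\int\langle u_t,dB_t\rangle$. Novikov's condition holds by (4.1), and Girsanov's theorem gives $\rho=\mathbb E[\mathcal M_h\mid Z_h^0]$.

For real $r$, Cauchy–Schwarz and (4.1) give
$$\mathbb E\mathcal M_h^r\le\big(\mathbb Ee^{|2r^2-r|R^2}\big)^{1/2}\le e^{C_r\Delta}.$$
The first claim follows by Jensen's inequality.

Now suppose $\Delta\le c_r$. The Burkholder–Davis–Gundy and Doob inequalities give
$$\big\|\sup_t|\mathcal M_t-1|\big\|_r\lesssim\big\|R\sup_t\mathcal M_t\big\|_r\lesssim\sqrt\Delta.$$
A second application gives
$$\Big\|\mathcal M_h-1-\int_0^h\langle u_t,dB_t\rangle\Big\|_r=\Big\|\int_0^h(\mathcal M_t-1)\langle u_t,dB_t\rangle\Big\|_r\lesssim\Delta .$$
Set $\Phi=\mathbb E[\int_0^h\langle u_t,dB_t\rangle\mid Z_h^0]$. The stated identity for $\Phi$ is the duality between the Itô integral and the Malliavin derivative. ∎

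**Part (C): Expanding a midpoint correction.** Write $\rho_D$ for the density of $Z^0_h+D$.

**Lemma 9.** Let $D_i=\mathsf v_i\otimes g_{\tau_i}$ for $i=0,1$, with deterministic $\mathsf v_i$ and deterministic times $\tau_i\le\sigma<h$. Suppose that each $\mathsf v_i$ is produced by a control $\varphi_i$ of norm $O(\mathsf a)$. Suppose that $\mathsf v_1$ is also produced by a control $\varphi$ supported in $[\sigma,h]$, of norm at most $\Lambda\mathsf a$. If $r\ge2$ and $\Delta\le c_r$, then
$$\|\rho_{D_0+D_1}-\rho_{D_0}-\Phi_{D_1}\|_r\lesssim\Lambda\Delta.$$
Here $\|\Phi_{D_1}\|_r\lesssim\Lambda\sqrt\Delta$, and $\mathbb E[f(Z_h^0)\Phi_{D_1}]=\mathbb E\langle\nabla f(Z_h^0),D_1\rangle$ for all $f\in C_b^1$.

**Proof.** *The adapted step.* Put
$$\zeta=\frac1{\Lambda\mathsf a}\int\varphi\,dB,\qquad S=\Lambda\langle\mathsf ag_{\tau_1},\zeta\rangle .$$
Given $B_{[0,\sigma]}$, the variable $S$ is a centered Gaussian with standard deviation at most $\Lambda R$. Hence $\|S\|_{k}\lesssim\Lambda\sqrt\Delta$ for every fixed $k$.

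For any $D$ determined by $B_{[0,\sigma]}$, Gaussian integration by parts on $[\sigma,h]$ gives
$$\mathbb E\langle\nabla f(Z_h^0+D),D_1\rangle=\mathbb E[f(Z_h^0+D)\,S].$$
The case $D=0$ shows that $\Phi_{D_1}=\mathbb E[S\mid Z_h^0]$ has the stated properties. Taking $D=D_0+tD_1$ and integrating in $t$ gives
$$\mathbb E\big[f(Z_h^0)(\rho_{D_0+D_1}-\rho_{D_0}-\Phi_{D_1})\big]=\int_0^1\mathbb E\big[\{f(Z_h^0+D_0+tD_1)-f(Z_h^0)\}\,S\big]\,dt.\tag{4.3}$$

*The anticipating step.* Fix $t$. Choose an orthonormal basis for the span of $\varphi,\varphi_0,\varphi_1$ and the Wiener-integral kernels of $Z_h^0$, $X^0_{\tau_0}$ and $X^0_{\tau_1}$. Let $W$ collect the Wiener integrals of this basis. It is a standard Gaussian in dimension at most $7d$, and every variable in (4.3) is a function of $W$.

In these coordinates, define
$$U=\varphi_0\otimes g_{\tau_0}+t\,\varphi_1\otimes g_{\tau_1},\qquad\mathsf T=\mathrm{id}+U.$$
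The map $U$ is $O(\theta)$-Lipschitz, and $|U|\lesssim R$. Let $L$ be the density of $\mathsf TW$ with respect to the law of $W$. Lemma 12 gives $\|L-1\|_k\lesssim\sqrt\Delta$ for each fixed $k$ once $\Delta$ is small enough.

Write $F(W)=f(Z_h^0)$, so that $F(\mathsf TW)=f(Z_h^0+D_0+tD_1)$. The integrand in (4.3) equals
$$\mathbb E[FS\,(L-1)]+\mathbb E[(F\circ\mathsf T)(S-S\circ\mathsf T)].$$
Let $r'$ be the exponent conjugate to $r$. By Hölder's inequality, the first term is $O(\Lambda\Delta\|F\|_{r'})$.

For the second term, note that $\zeta$ is 1-Lipschitz in $W$ and $\mathsf ag_{\tau_1}$ is $O(\theta)$-Lipschitz. Therefore
$$|S\circ\mathsf T-S|\lesssim\Lambda\{\theta R(|\zeta|+R)+R^2\}.$$
Since $\theta\sqrt d\le\sqrt\Delta$, every fixed $L^k$ norm of the right side is $O(\Lambda\Delta)$. For a fixed $1<a<r'$, we also have $\mathbb E|F\circ\mathsf T|^a=\mathbb E[|F|^aL]\lesssim\|F\|_{r'}^a$. So the second term is $O(\Lambda\Delta\|F\|_{r'})$ as well. The lemma follows by duality. ∎

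**Part (D): Proof of Theorem 7.** *The bound by $\Delta$.* Fix the midpoints, and write the scheme as $Z_h^0+D$. By (4.2) with $\ell=1$, this is the endpoint obtained after a shift $\mathsf T$ of the kind just used. Lemma 12 and data processing give $\mathbb E[\rho_D\log\rho_D]\lesssim\Delta$.

The Donsker–Varadhan inequality and Lemma 8 now yield
$$\mathsf{KL}=\mathbb E[\rho_D\log\rho_D]+\mathbb E[\rho_D\log\rho^{-1}]\le2\,\mathbb E[\rho_D\log\rho_D]+\log\mathbb E\rho^{-1}\lesssim\Delta .$$
By convexity, the same bound holds with randomized midpoints.

*The bound by $\Delta^2$.* Let $\ell=1-\tau/h$ and $\ell^\pm=1-\tau^\pm/h$. For (M-LMC) and (SM-ULMC), apply Lemma 9 with $D_0=0$. By (4.2) we may take $\Lambda\lesssim\ell^{-1/2}$, so that $\mathbb E\Lambda\lesssim1$.

For (DM-ULMC), apply the lemma twice.

1. First add the position correction, with $D_0=0$ and $\sigma=\tau^-$. Here $\Lambda\lesssim(\ell^-)^{-3/2}$. The density of $\ell^-$ at $\ell$ is $O(\ell)$, so $\mathbb E\Lambda\lesssim1$.
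2. Then take the position correction as $D_0$ and add the momentum correction, with $\sigma=\max\{\tau^-,\tau^+\}$. Here $\Lambda\lesssim(\ell^-)^{-1/2}+(\ell^+)^{-1/2}$, and again $\mathbb E\Lambda\lesssim1$.

In each of the three schemes, the average of $D$ over the midpoints is $\bar D$. The first-order terms therefore average to $\Phi$. Let $\hat\rho$ be the density of the randomized scheme. Minkowski's inequality and Lemma 8 give
$$\|\hat\rho-\rho\|_r\lesssim\Delta\qquad\text{whenever }\Delta\le c_r .$$

For $q\ge2$ and $u\ge-1$, we have $(1+u)^q\le1+qu+C_q(u^2+|u|^q)$. Apply this with $u=(\hat\rho-\rho)/\rho$ and integrate against $\rho$. The linear term vanishes, and we obtain
$$e^{(q-1)\mathsf R_q}-1\le C_q\,\mathbb E\Big[\frac{|\hat\rho-\rho|^2}{\rho}+\frac{|\hat\rho-\rho|^q}{\rho^{q-1}}\Big]\le C_q'\Delta^2 .$$
The last step uses Cauchy–Schwarz and the negative moments in Lemma 8. This proves the Rényi bound.

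For the KL bound, use $\mathsf{KL}\le\mathsf R_2$ when $\Delta\le c_2$, and use the bound by $\Delta$ otherwise. ∎

## 5 Combining the bounds

### 5.1 Optimal process-level rates

**Corollary 10.** Fix $T$, $\gamma$, $s$ and $M$, and let $h=T/N$. Let $d$ be sufficiently large and $\varepsilon$ sufficiently small. Call a scheme *$\varepsilon$-accurate* if $\mathsf{KL}(\mathbf P\,\|\,\mathbf Q)\le\varepsilon^2$ for every $V\in C^2$ with $\frac12I\preceq\nabla^2V\preceq\frac32I$.

1. An $\varepsilon$-accurate $(s,M)$-scheme with $h\le h_0$ has $N\gtrsim(d/\varepsilon)^{2/3}$ for (LD) and $N\gtrsim(d/\varepsilon)^{2/5}$ for (ULD). If its tableaux are deterministic, then $N\gtrsim d/\varepsilon^2$ and $N\gtrsim d^{1/2}/\varepsilon$ respectively.
2. The three midpoint schemes of Section 2 attain the corresponding rate in the first pair with randomized midpoints, and in the second pair with fixed midpoints.

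All constants depend only on $T$, $\gamma$, $s$ and $M$.

**Proof.** For (LD) we have $N\bar\Delta\asymp d/N$ and $N\bar\Delta^2\asymp d^2/N^3$. For (ULD) these quantities are of order $d/N^2$ and $d^2/N^5$. Claim 1 now follows from Theorem 3.

For claim 2, let $m_k$ be the $L^4$ norm of $|\nabla V(X_k)|$, plus that of $|P_k|$ in the underdamped case. At stationarity, $m_0\lesssim\sqrt d$. Every gradient used in step $k$ has $L^4$ norm $O(m_k+\sqrt d)$.

For (LD), $X_k-X_0$ is a Brownian increment plus a sum of earlier gradients with weights $O(h)$. For (ULD), $P_k-e^{-\gamma kh}P_0$ is a Gaussian with covariance at most $I_d$ plus such a sum, and $\|X_{k+1}-X_k\|_4\lesssim h(m_k+\sqrt d)$. Since $\nabla V$ is Lipschitz, in both cases
$$m_k\lesssim\sqrt d+h\sum_{j<k}m_j.$$
Grönwall's inequality gives $m_k\lesssim\sqrt d$, and so $\mathbb E\,\Delta(Z_k)^2\lesssim\bar\Delta^2$.

By the chain rule and Theorem 7, $\mathsf{KL}(\mathbf P\,\|\,\mathbf Q)\lesssim N\bar\Delta^2$ with randomized midpoints. With fixed midpoints the bound is $N\bar\Delta$. ∎

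At any sufficiently small constant accuracy, the same four dimension exponents are optimal in total variation. This follows from Pinsker's inequality and $\mathsf H^2\le2\,\mathsf{TV}$.

### 5.2 Cross-regularity and arbitrary algorithms

Combine Theorem 7 with the weak triangle inequality and the standard bound $\mathsf R_q(\delta_x\mathsf K\,\|\,\delta_y\mathsf K)\lesssim q|x-y|^2/h$. For randomized (M-LMC), when $\Delta(x)$ is small enough depending on $q$, this gives
$$\mathsf R_q(\delta_x\mathsf K^{\rm alg}\,\|\,\delta_y\mathsf K)\le C_q\Big(\frac{|x-y|^2}h+\Delta(x)^2\Big).$$
The additive term is the square of the one in [Zha25, §5.1]. We now show that no use of a single midpoint query can do better, even outside Definition 1. The proof uses the classical fact that a decision tree of depth $m$ has degree at most $m$ [NS94].

**Theorem 11.** For each integer $m\ge0$ there are $c_m,d_m>0$ with the following property. Let $d\ge d_m$ and $\Delta=\beta^2h^2d\le c_m$. Consider any randomized algorithm that evaluates $V$ and its derivatives at the origin and at no more than $m$ further points, chosen adaptively. There is a smooth $V$, with $-\beta I\preceq\nabla^2V\preceq\beta I$ and $\nabla V(0)=0$, for which the output law $\nu$ satisfies
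$$\mathsf{KL}(\nu\,\|\,\delta_0\mathsf K)\ge c_m\Delta^{m+1}.$$
Here $\mathsf K$ is the kernel of (LD).

**Proof.** Choose nonzero smooth functions $w_0,\dots,w_m\ge0$ with disjoint compact supports in $(0,1)$, satisfying $|w_j'|+2|w_j''|\le1$. For $\sigma\in\{\pm1\}^{m+1}$, put
$$V_\sigma(x)=\beta hd\sum_j\sigma_j\,w_j\Big(\frac{|x|^2}{2hd}\Big).$$
These potentials obey the Hessian bound and vanish near the origin. The answer to each further query depends on at most one sign.

Fix the algorithm's random seed. The set of $\sigma$ leading to a given transcript is then a subcube with at least one free sign. Writing $\chi(\sigma)=\prod_j\sigma_j$, we conclude that
$$\sum_\sigma\chi(\sigma)\,\nu_\sigma=0.\tag{5.1}$$

We compute the same alternating sum for the diffusion. Let $\omega_t=B_{th}/\sqrt h$, and set
$$I_j=\frac1{\sqrt d}\int_0^1w_j'\Big(\frac{|\omega_t|^2}d\Big)\langle\omega_t,d\omega_t\rangle,\qquad J=\frac1{\sqrt d}\int_0^1\langle\omega_t,d\omega_t\rangle=\frac{|\omega_1|^2-d}{2\sqrt d}.$$
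Each quadratic variation $[I_j]$ is at most 1, and $J$ is a function of the endpoint $X^0_h=\sqrt{2h}\,\omega_1$. Since the supports are disjoint, the Girsanov density is
$$\mathcal M_\sigma=\exp\Big(-\sqrt\Delta\sum_j\sigma_jI_j-\frac\Delta2\sum_j[I_j]\Big).$$
Consequently,
$$2^{-m-1}\sum_\sigma\chi(\sigma)\mathcal M_\sigma=e^{-\frac\Delta2\sum_j[I_j]}\prod_j\sinh(-\sqrt\Delta\,I_j)=\pm\Delta^{\frac{m+1}2}\Big\{\prod_jI_j+O_{L^1}(\Delta)\Big\}.$$

As $d\to\infty$, we have $|\omega_t|^2/d\to t$ uniformly in probability. By the martingale central limit theorem, $(I_0,\dots,I_m,J)$ converges in law to a centered Gaussian vector. In the limit the $I_j$ are independent, $\operatorname{Var}J=1/2$, and
$$\operatorname{Cov}(I_j,J)=\int_0^1t\,w_j'(t)\,dt=-\int_0^1w_j\neq0.$$
The $I_j$ are uniformly subgaussian, so
$$\Big|\mathbb E\Big[e^{iJ}\prod_jI_j\Big]\Big|\longrightarrow e^{-1/4}\prod_j\int_0^1w_j>0 .$$

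For large $d$ and small $\Delta$, the alternating average of the exact means of $e^{iJ}$ therefore has modulus at least $c\Delta^{(m+1)/2}$. By (5.1), the same average vanishes for the algorithm. Hence some $\sigma$ has total variation error at least $c\Delta^{(m+1)/2}/2$. Pinsker's inequality completes the proof. ∎

### 5.3 Scope

The constants in Theorem 3 depend on the number of stages. Some such dependence is necessary, since a step with very many stages can simulate $\mathsf K$ accurately. The theorem does not cover multistep methods, matrix-valued coefficients such as coordinatewise midpoints, or coefficients that depend on the noise of the current step.

The potential (3.1) depends on $h$, and its third derivative grows as $h\to0$. So we do not determine the optimal process-level rate under the additional smoothness assumption of [Zha25]. The potentials in Theorem 11 are not convex, and we prove a matching upper bound for that theorem only when $m\le1$.

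## Appendix A Helper lemma

The following is a finite-dimensional form of the anticipating Girsanov theorem [Ram74]. The device of applying it to a multiple of the shift is the one used in [Zha25, §4.1].

**Lemma 12.** Let $W$ be a standard Gaussian in dimension $n\le7d$. Let $U:\mathbb R^n\to\mathbb R^n$ be $C^1$ and $O(\theta)$-Lipschitz, where $\theta$ is small and $\theta^2d\le\Delta$. Suppose that $|U(W)|\lesssim R$, with $R$ satisfying (4.1). Let $L$ be the density of $W+U(W)$ with respect to the law of $W$. Then $\mathbb E[L\log L]\lesssim\Delta$. If $\Delta\le c_r$, then also $\|L-1\|_r\lesssim\sqrt\Delta$.

**Proof.** Write $\delta U=\langle W,U\rangle-\operatorname{div}U$ and $\det_2(I+A)=\det(I+A)\,e^{-\operatorname{tr}A}$. For $|t|\le c/\theta$, the map $\mathrm{id}+tU$ is a diffeomorphism, and
$$|\log\det\nolimits_2(I+t\nabla U)|\lesssim t^2\theta^2d\le t^2\Delta.$$
The change-of-variables formula gives
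$$\Psi:=\log L(W+U)=\delta U+\tfrac12|U|^2-\log\det\nolimits_2(I+\nabla U).$$
Since $\mathbb E\,\delta U=0$, we get $\mathbb E[L\log L]=\mathbb E\Psi\lesssim\Delta$.

The same formula applied to $tU$ shows that
$$\mathbb E\big[\det\nolimits_2(I+t\nabla U)\,e^{-t\,\delta U-t^2|U|^2/2}\big]=1.$$
By Cauchy–Schwarz and (4.1), it follows that $\mathbb Ee^{-t\,\delta U/2}\le e^{Ct^2\Delta}$ for $|t|\le c/\theta$. Take $t=\pm c/\sqrt\Delta$, and use (4.1) once more for the term $|U|^2$. For $\Delta\le1$ this gives $\mathbb E\exp(c'|\Psi|/\sqrt\Delta)\lesssim1$. Finally, for $\Delta\le c_r$,
$$\mathbb E|L-1|^r=\mathbb E\big[|e^\Psi-1|^re^{-\Psi}\big]\le\mathbb E\big[|\Psi|^re^{(r+1)|\Psi|}\big]\lesssim\Delta^{r/2}.\qquad∎$$
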